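# The Approximation Threshold of Tree Dispersion in Semi-Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of choosing $k$ out of $n$ items, $k\le n/2$, to maximize a non-negative monotone submodular function plus the cost of the minimum spanning tree of the chosen items. The dissimilarities need only satisfy $d(x,z)\le\alpha(d(x,y)+d(y,z))$ for a fixed $\alpha\ge1$. We show that, unless P = NP, the best approximation factor achievable in polynomial time is $\Theta(1/\alpha^2)$. For the sum and min dispersion functions, by contrast, the known loss is linear in $\alpha$. When $d$ is the $q$th power of a metric, for a fixed positive integer $q$, the same algorithm achieves $\Omega(2^{-q})$, which is again optimal up to an absolute constant.

## 1 Introduction

A summary should cover its source without repeating itself. Dasgupta et al. (2013) express these two goals as the sum of a submodular *coverage* function and a *dispersion* function. They consider three dispersion functions: the sum of the pairwise distances in the summary, the smallest such distance, and the cost of a minimum spanning tree.

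Their guarantees require a metric, and common dissimilarities such as one minus the cosine are not metrics. They therefore replace each dissimilarity by a shortest path distance. For the spanning tree measure, this step can lose almost everything. Take the points $0,\frac1{k-1},\frac2{k-1},\dots,1$, add $k$ further copies of $0$, and let $d(x,y)=(x-y)^2$. The $k$ equally spaced points are optimal for the shortest path distance, and they are also what the greedy algorithm selects. Yet their spanning tree costs $1/(k-1)$, while the point $1$ together with $k-1$ copies of $0$ has cost $1$.

It is thus natural to ask what can be guaranteed for the original dissimilarities. The usual model is an *$\alpha$-semi-metric*, in which the triangle inequality holds up to a factor $\alpha$. For the sum and min measures, greedy algorithms achieve a factor $1/(2\alpha)$ (Sydow, 2014; Abbasi Zadeh and Ghadiri, 2015).

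We determine the answer for the spanning tree measure up to an absolute constant, and find that it is quadratic in $\alpha$. For every fixed $\alpha>1$ and $\varepsilon>0$, a factor $1/\alpha^2+\varepsilon$ is NP-hard to achieve, even with no coverage term. Conversely, for every fixed $\alpha$ and all $k\le n/2$, a deterministic polynomial-time algorithm achieves $\Omega(1/\alpha^2)$ for the full objective. The exponent of its running time depends on $\alpha$.

The square arises because a spanning tree collects value at many distance scales at once. To earn value at a coarse scale without losing the finer ones, an algorithm must keep whole clusters apart. Moving one endpoint of a pair by a negligible amount can shrink their distance by a factor $\alpha$, so moving both can shrink it by $\alpha^2$. Our reduction makes it hard to avoid both moves. Our algorithm shows that all other difficulties together cost only a constant. For $q$th powers of metrics, sufficiently small moves are harmless, and the threshold becomes $\Theta(2^{-q})$, which is linear in $1/\alpha$.

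## 2 Related Work

Maximizing the spanning tree cost of $k$ points is known as Remote-MST. In metrics, Halldórsson et al. (1999) show that greedy achieves a factor $1/4$ and that beating $1/2$ is NP-hard. Chandra and Halldórsson (2001) study a wider family of dispersion functions. Submodular terms were added by Borodin et al. (2012) for the sum measure, and by Dasgupta et al. (2013) for the min and tree measures. The analyses of the tree measure compare spanning trees with Steiner trees. The example above shows that this comparison fails already for $\alpha=2$.

Borodin et al. (2012) asked how the approximation factor depends on a relaxed triangle inequality. Sydow (2014) treats the sum and min measures, and Abbasi Zadeh and Ghadiri (2015) treat the sum measure with a submodular term.

Several of our tools come from earlier work. Writing spanning tree cost in terms of component counts is standard (Chazelle et al., 2005), and was applied to dispersion by Mahabadi and Narayanan (2023). Bhaskara et al. (2016) round a linear program that packs balls, for the sum of nearest-neighbor distances. We pack moats around clusters instead, borrowing the term from Jünger and Pulleyblank (1995). We enumerate connected sets as in (Fomin and Villanger, 2012), and we handle coverage by the better-of-two argument of Dasgupta et al. (2013). The random colorings in our reduction are in the spirit of the set systems of (Lund and Yannakakis, 1994; Feige, 1998).

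## 3 Framework

We give one algorithm, whose guarantee depends on how much a very small move can change a distance. Section 5 applies it to specific classes of dissimilarities.

### 3.1 Preliminaries

Let $U$ be a set of $n$ items and let $\alpha\ge1$ be a fixed rational. An *$\alpha$-semi-metric* is a symmetric non-negative function $d$ with $d(x,x)=0$ and $d(x,z)\le\alpha(d(x,y)+d(y,z))$. Distinct items may be at distance zero. With $K=2\alpha$, we have
$$d(x,z)\le K\max\{d(x,y),d(y,z)\}.\tag{1}$$
Distances between sets are minimum distances. Let $\mathcal N(A,r)=\{p\in U: d(p,A)<r\}$, and let $\Delta$ be the largest distance. We assume $\Delta>0$, since otherwise the dispersion vanishes.

Let $h(S)$ be the cost under $d$ of a minimum spanning tree of $S$. A *summary* is a set of exactly $k$ items, where $2\le k\le n/2$ throughout. We maximize
$$f(S)=g(S)+\delta h(S),$$
where $\delta\ge0$ and $g$ is non-negative, monotone, submodular, and given by a value oracle. A summary is a *$\gamma$-approximation* if its value is at least $\gamma$ times the optimum.

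For $t>0$, the *$t$-components* of $S$ are the connected components of the graph on $S$ that joins pairs at distance less than $t$. Let $c_t(S)$ be their number. By Kruskal's algorithm,
$$h(S)=\int_0^\infty (c_t(S)-1)\,dt.\tag{2}$$

For constants $0<\beta,\omega\le1/K$, call $d$ *$(\beta,\omega)$-stable* if for all $o,a,p\in U$ and $t>0$,
$$d(o,a)<\omega t\ \text{ and }\ d(a,p)<\beta t\quad\Longrightarrow\quad d(o,p)<t/K.\tag{3}$$
Our approximation factor will be $\Omega(\beta)$. The constant $\omega$ affects only the running time.

### 3.2 Algorithm

The algorithm deletes items so that what remains has many components at many scales. It uses a polynomial-size list of candidate deletion sets, each of which can serve a whole range of scales.

Let $H$ be the maximum of $h$ over summaries. We guess the power of two $V$ with $V\le H<2V$; powers of two may have negative exponents. Let $\Gamma$ be the least power of two that is at least $6K^3/\omega$, so that $\Gamma\ge6K^4\ge48K$. Set
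$$M_1=68\Gamma^2,\qquad M_2=\lceil96K\Gamma^2\log_2(8k)\rceil.$$

*Scales and windows.* Let $T_0$ be the power of two in $(V/(8k),V/(4k)]$, and let $T_j=\Gamma^jT_0$. A *scale* is a power of two in $[T_0,\min\{V,\Delta\}]$. The sum of all scales is at most $2\Delta$. Window $1$ consists of the scales below $T_2$. For $j\ge2$, window $j$ consists of the scales in $[T_j,T_{j+1})$. We ignore empty windows, which leaves at most $\log_2(8k)$ windows with $j\ge2$.

*Cores.* For each window $j\ge2$, let $r_j=T_{j-1}$, and let $Y_j$ be a maximal set of items with pairwise distances at least $r_j$. Every item is at distance less than $r_j$ from $Y_j$. Form a graph on $Y_j$ by joining pairs at distance less than $K^2r_j$. A *patch* is a connected set in this graph that has at most $M_2$ vertices when its neighbors are included. A *core* is either

- a set of at most $M_1$ items, or
- a set $\mathcal N(P,Kr_j)$, where $P$ is a union of at most $M_1$ patches of $Y_j$.

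*Moats and bundles.* A *moat* is a set $B=\mathcal N(A,\beta t)\setminus A$ with $|B|\le n/4$, where $A$ is a core and $t$ is a scale. Given $B$, an item $u\notin B$, and any scale $t'$, the *island* of $(u,t')$ is the $\beta t'$-component of $U\setminus B$ containing $u$.

A *bundle* $b$ consists of a moat $B_b$ and a set $F_b$ of at most $M_1$ such pairs, where distinct pairs of the same scale must have disjoint islands. Its value is $v_b=\sum_{(u,t)\in F_b}t$. Let $J_b(t)$ be the union of its islands of scale $t$.

We solve the following linear program, with a variable $0\le x_b\le1$ for each bundle:
$$\max\sum_bv_bx_b\quad\text{subject to}\quad\sum_{b:\,p\in B_b}x_b\le2\ \ \forall p,\qquad\sum_{b:\,p\in J_b(t)}x_b\le1\ \ \forall p,t.\tag{4}$$

**Algorithm 1.**

1. Compute a summary by the greedy algorithm for $g$ alone.
2. Compute a summary $S_0$ by applying Lemma 1 to two items at distance $\Delta$.
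3. For each power of two $V\in[\Delta/(2K),k\Delta]$, solve (4) and round the solution by Lemma 4.
4. Return the summary of largest $f$-value among those computed.

For fixed $K,\beta,\omega$, this takes polynomial time. To list the patches containing a vertex $y$, start from $\{y\}$ and repeatedly branch on including or excluding an undecided neighbor of the current set. Abandon a branch once more than $M_2$ vertices have been decided. The search tree has $O(2^{M_2})=k^{O(K\Gamma^2)}$ nodes. Since $M_1$ is a constant, there are polynomially many cores and bundles.

### 3.3 Analysis

We first show how to turn well-separated items into a summary.

**Lemma 1.** *Given $m$ items with pairwise distances at least $r>0$, where $2\le m\le k$, we can find a summary $S$ with $h(S)\ge\lfloor m/2\rfloor r/K\ge mr/(3K)$.*

*Proof.* By (1), the open balls of radius $r/K$ around the items are disjoint. The $\lfloor m/2\rfloor$ balls with the fewest items contain at most $n/2$ items in total. Take their centers, and complete them to a summary using items outside these balls. This is possible since $k\le n/2$, and at least one such item is used. Each center is an $(r/K)$-component by itself, so (2) gives the bound. □

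In particular, $h(S_0)\ge\Delta/K$. Thus $\Delta/K\le H\le k\Delta$, and the correct $V$ is among those tried. Fix this $V$ from now on.

For a window $j\ge2$, we have $r_j\ge\Gamma T_0>6KV/k>3KH/k$. Lemma 1 with $m=k$ therefore rules out $|Y_j|\ge k$. Applying it with $m=|Y_j|$ gives
$$|Y_j|\le6KV/r_j.\tag{5}$$
This also holds if $|Y_j|=1$, since $r_j\le V$.

Let $O$ be a summary with $h(O)=H$, ordered arbitrarily. For each $u\in O$ other than the first item, there is a number $\lambda(u)\in[0,\Delta]$ such that $u$ is first in its $t$-component of $O$ exactly when $t\le\lambda(u)$. By (2), these numbers sum to $H$.

For $\lambda(u)>0$, round $\lambda(u)$ down to a power of two $t_u$. Then $t_u\le\min\{V,\Delta\}$ and $\sum_ut_u\ge V/2$. Let $C_u$ be the $t_u$-component of $O$ containing $u$, and let $R_u=\mathcal N(C_u,t_u/K)$.

The sets $C_u$ are distinct, since $u$ is the first item of $C_u$. Any two are nested or disjoint, and $C_u\subsetneq C_v$ implies $t_u<t_v$. Disjoint sets $C_u,C_v$ are at distance at least $\max\{t_u,t_v\}$, so by (1),
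$$C_u\cap C_v=\emptyset\quad\Longrightarrow\quad R_u\cap R_v=\emptyset.\tag{6}$$

Call $u$ *light* if $t_u$ is a scale and the following hold:

(i) $|R_u|\le n/4$;

(ii) if $t_u$ is in window $1$, then $|C_u|\le M_1$;

(iii) if $t_u$ is in window $j\ge2$, then $C_u$ contains at most $M_1$ of the $r_j$-components of $O$; and

(iv) if $t_u$ is in window $j\ge2$, then $|R_u\cap Y_j|\le M_2$.

**Lemma 2.** $\sum_{u\text{ light}}t_u\ge V/4-6\Delta$.

*Proof.* Items with $t_u<T_0$ contribute at most $kT_0/2\le V/8$. We bound the contribution of the items that violate each condition. At a single scale, the sets $C_u$ are disjoint, and so are the sets $R_u$.

At most three items per scale violate (i). They contribute at most $6\Delta$.

At most $k/M_1$ items per scale violate (ii). The scales of window $1$ sum to at most $T_2$, so these items contribute at most $\Gamma^2V/(4M_1)$.

The scales of window $j\ge2$ sum to at most $T_{j+1}=\Gamma^2r_j$. At each of them, at most $(c_{r_j}(O)-1)/M_1$ items violate (iii). Restricting (2) to the disjoint intervals $(r_j/2,r_j]$ gives $\sum_jr_j(c_{r_j}(O)-1)\le2H\le4V$. These items therefore contribute at most $4\Gamma^2V/M_1$. Together with those violating (ii), they contribute at most $V/16$.

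At most $|Y_j|/M_2$ items per scale violate (iv). By (5), they contribute at most $6K\Gamma^2V/M_2$ per window, and at most $V/16$ in all.

Subtracting these amounts from $V/2$ proves the lemma. □

Next we group the light items into bundles.

**Lemma 3.** *The optimum of (4) is at least $V/4-6\Delta$.*

*Proof.* Fix a window $j$, and consider the light items $u$ with $t_u$ in that window. We build one bundle for each inclusion-maximal set $C_v$ among their sets $C_u$. Its pairs are the $(u,t_u)$, over these items $u$, with $C_u\subseteq C_v$.

There are at most $M_1$ pairs. For $j=1$ this follows from (ii). For $j\ge2$ it follows from (iii), since each such $u$ is first in its $r_j$-component.

*The core.* If $j=1$, let $A=C_v$. Otherwise write $r=r_j$ and let
$$P=Y_j\cap\mathcal N(C_v,r),\qquad A=\mathcal N(P,Kr).$$
By (1) and the maximality of $Y_j$,
$$\mathcal N(C_v,r)\subseteq A\subseteq\mathcal N(C_v,K^2r).\tag{7}$$

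To see that $A$ is a core, take an $r$-component $D\subseteq C_v$ and put $P_D=Y_j\cap\mathcal N(D,r)$. If $d(y,o)$, $d(o,o')$ and $d(o',y')$ are all less than $r$, then $d(y,y')<K^2r$. Every item of $D$ is at distance less than $r$ from $P_D$, so it follows that $P_D$ is connected. Moreover, $P_D$ and its neighbors lie in $\mathcal N(C_v,K^3r)$, which is contained in $R_v$ because $\Gamma\ge K^4$. By (iv), $P_D$ is a patch. By (iii), $P$ is a union of at most $M_1$ patches.

For $j\ge2$ we have $K^2r_j\le\omega T_j$. Hence, in every window and for every pair $(u,t_u)$ of the bundle,
$$C_v\subseteq A\subseteq\mathcal N(C_v,\omega t_u).\tag{8}$$

*The moat.* Let $B=\mathcal N(A,\beta t_v)\setminus A$. By (8) and (3), $B\subseteq R_v$. Thus $B$ is a moat by (i).

*The islands.* We claim that the island of $(u,t_u)$ lies in $A'=A\cap\mathcal N(C_u,\omega t_u)$, which is a subset of $R_u$. Clearly $u\in A'$. Suppose that $a\in A'$, $p\notin B$, and $d(a,p)<\beta t_u$. Since $t_u\le t_v$, we have $p\in A$. By (8), some $o\in C_v$ has $d(p,o)<\omega t_u\le t_u/K$. By (3), we also have $d(p,C_u)<t_u/K$. Then (1) gives $d(o,C_u)<t_u$, so $o\in C_u$ and $p\in A'$. This proves the claim.

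By (6), islands of the same scale are disjoint, both within a bundle and across bundles. So we have built valid bundles. Setting $x_b=1$ on them, and $x_b=0$ elsewhere, satisfies the second family of constraints in (4).

It remains to check the first family. The moats of one window are disjoint by (6). An item $p$ in a moat of window $1$ has $d(p,O)<T_2$. Now let $p$ be in the moat built from $C_v$ in a window $j\ge2$. By (7), $d(p,C_v)\ge r_j$. Since $p\in R_v$, (1) gives $d(p,O\setminus C_v)\ge t_v/K\ge r_j$. Thus
$$T_{j-1}\le d(p,O)<T_{j+1}.$$
Each item is therefore in moats of at most two windows. The solution is feasible, and Lemma 2 bounds its value. □

**Lemma 4.** *Given a feasible solution of (4) of value $v$, we can find, in deterministic polynomial time, a summary $S$ with*
$$h(S)\ge\frac\beta2\Big(\min\Big\{\frac v{44},\frac V8\Big\}-2\Delta\Big).$$

*Proof.* Assume $v>0$, since otherwise any summary will do. Pick each bundle $b$ independently with probability $x_b/22$, and let
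$$\Phi=\sum_{b\text{ picked}}\ \sum_{(u,t)\in F_b}t\Big[1-\sum_{b'\ne b\text{ picked}}\Big(\mathbf 1[u\in B_{b'}\cup J_{b'}(t)]+\frac{4|B_{b'}|}n\Big)\Big].$$
The constraints of (4) imply $\sum_b|B_b|x_b\le2n$. Conditioned on $b$ being picked, the innermost sum therefore has expectation at most $(2+1+8)/22=1/2$. Hence $\mathbb E\Phi\ge v/44$. As $\Phi$ is a quadratic polynomial in the picks, the method of conditional expectations finds an outcome with $\Phi\ge v/44$.

Some bracket is then positive. If it belongs to the bundle $b$, the other picked moats contain fewer than $n/4$ items in total. So the union $X$ of all picked moats has at most $n/2$ items.

Call a pair $(u,t)$ of a picked bundle *good* if no other picked bundle $b'$ has $u\in B_{b'}\cup J_{b'}(t)$. Every bracket is at most $1$, and it is at most $0$ for a pair that is not good. Hence the scales of the good pairs sum to at least $\Phi$. Keep all good pairs if there are at most $k$, and any $k$ of them otherwise. Since $kT_0>V/8$, the kept scales sum to at least $\min\{v/44,V/8\}$.

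The items of the kept pairs avoid $X$. Extend them to a summary $S\subseteq U\setminus X$.

Let $m_t$ be the number of kept pairs of scale $t$. For such a pair $(u,t)$, the $\beta t$-component of $u$ in $S$ lies inside its island. That island contains the item of no other kept pair of scale $t$. Thus $c_{\beta t}(S)\ge m_t$. Restricting (2) to the intervals $(\beta t/2,\beta t]$ gives
$$h(S)\ge\frac\beta2\sum_tt(m_t-1).$$
The lemma follows because the scales sum to at most $2\Delta$. □

These lemmas yield the guarantee for the algorithm.

**Theorem 5.** *Fix $\alpha,\beta,\omega$. On $(\beta,\omega)$-stable $\alpha$-semi-metrics with $k\le n/2$, Algorithm 1 runs in polynomial time and returns a $(\beta/1762)$-approximation to $f$.*

*Proof.* Lemmas 3 and 4 give a summary $S$ with $h(S)\ge\frac\beta2(V/176-3\Delta)$. Also $h(S_0)\ge\Delta/K\ge\beta\Delta$. Therefore $h(S)+\frac32h(S_0)\ge\beta V/352$, and
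$$\max\{h(S),h(S_0)\}\ge\beta V/880\ge\beta H/1760.$$
Step 1 achieves a $1-1/e$ fraction of the maximum of $g$ (Nemhauser et al., 1978). Since $g$ and $h$ are non-negative, the maximum of $f$ is at most $\frac e{e-1}+\frac{1760}\beta\le\frac{1762}\beta$ times the value returned. □

## 4 Hardness

We now show that the loss of $\alpha^2$ is unavoidable. We first build a gadget in which separating the clusters is cheap if a given game is satisfiable, and forces many items to be discarded otherwise. We then repeat the gadget at many scales, so that discarding is affordable at only a few of them. The notation introduced in Sections 3.2 and 3.3 is not used here.

### 4.1 The gadget

A *projection game* consists of a bipartite graph on $X\cup Z$, alphabets $\Lambda$ and $\Sigma$, and a map $\pi_{xz}:\Lambda\to\Sigma$ for each edge. A labeling $\sigma$ satisfies the edge $xz$ if $\pi_{xz}(\sigma(x))=\sigma(z)$. The *value* of the game is the largest fraction of edges that a labeling satisfies.

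We use the following standard result (Arora et al., 1998; Raz, 1998; Feige, 1998). There is a $c>0$ such that, for every fixed positive integer $R$, it is NP-hard to distinguish value $1$ from value at most $2^{-cR}$, for games on biregular graphs with $|\Lambda|=7^R$ and $|\Sigma|=2^R$.

Fix $\alpha>1$ and $0<\eta\le1/\alpha^2$. Set
$$L=\lceil32/\eta^2\rceil,\quad\xi=\frac1{\lceil2L/\eta\rceil},\quad\theta=\frac\eta{16},\quad r=\Big\lceil\frac{\ln(2|\Lambda|)}{\xi\theta}\Big\rceil,\quad Q=\frac r\xi.$$
Since $Q$ grows only linearly with $R$, we can fix $R$ so that
$$2^{-cR}<\theta^3/Q.\tag{9}$$

A *block* is a pair $(z,\chi)$ with $z\in Z$ and $\chi:\Sigma\to[Q]$. Let $I$ be the set of blocks and let $N=|I|$. Note that $N\ge Q\ge16/\eta$. For $x\in X$, let $I(x)$ be the set of blocks $(z,\chi)$ with $z$ adjacent to $x$.

A *slot* is a pair $(x,\tau)$ with $x\in X$ and $\tau:[r]\to I(x)$. Let $W$ be the set of slots and let $m=|W|$. By regularity, every $x$ has the same number of slots. Both $N$ and $m$ are polynomial in the size of the game.

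A *triple* is an element $P=(i,(x,\tau),a)$ of $I\times W\times\Lambda$; it lies in block $i$ and occupies the slot $(x,\tau)$ there. For a block $i'=(z,\chi)$ and $j,j'\in[r]$, we say that $P$ *offers* $(i',j,j')$ if
$$\tau(j)=i'\quad\text{and}\quad\chi(\pi_{xz}(a))=j'.$$
A triple $P$ in block $i$ and a triple $P'$ in block $i'\ne i$ *conflict* if, for some $j,j'\in[r]$, $P$ offers $(i',j,j')$ and $P'$ offers $(i,j',j)$.

### 4.2 Analysis of the gadget

Suppose first that a labeling $\sigma$ satisfies every edge. For a block $i=(z,\chi)$, put $\kappa(i)=\chi(\sigma(z))$, and call $i$ *kept* if $\kappa(i)>r$. Exactly $(1-\xi)N$ blocks are kept. Call a triple $(i,(x,\tau),a)$ *true* if $i$ is kept and $a=\sigma(x)$.

**Lemma 6.** *No true triple conflicts with a triple in a kept block. No triple conflicts with true triples from two different blocks.*

*Proof.* Let a true triple in block $i$ conflict with $P'=(i',(x',\tau'),a')$ through $j,j'$. Since $\sigma$ satisfies every edge, $j'=\kappa(i')$. As $j'\le r$, the block $i'$ is not kept. Moreover, $i=\tau'(\kappa(i'))$ is determined by $P'$. □

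Suppose next that the value is at most $2^{-cR}$, and let $E$ be any set of triples. Call a block *full* if the triples of $E$ in it occupy at least $(1-\theta/2)m$ slots.

**Lemma 7.** *The triples of $E$ in a full block offer more than a $1-4\theta$ fraction of $I\times[r]^2$.*

*Proof.* Let $F\subseteq I\times[r]^2$ be the set that they do not offer, and suppose that its density is at least $4\theta$. We construct a labeling that contradicts (9). For $z\in Z$ and $b\in\Sigma$, define
$$\mu(z)=\Pr_{\chi,j,j'}[((z,\chi),j,j')\in F],\qquad w(z,b)=\frac1\xi\Pr_{\chi,j}[((z,\chi),j,\chi(b))\in F].$$
Here $\chi$ and $j,j'\in[r]$ are uniform, and the second event is false when $\chi(b)>r$. By assumption, $\mathbb E_z\,\mu(z)\ge4\theta$.

Let $\mathcal L(z)=\{b:w(z,b)<\mu(z)-\theta\}$. We first show that this list is short. Suppose it has $s\ge1$ elements, and let $\nu_\chi(j')$ be the fraction of them that $\chi$ maps to $j'$. This fraction has mean $1/Q$ and variance at most $1/(sQ)$. Since $\xi Q=r$,
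$$\begin{aligned}\frac1s\sum_{b\in\mathcal L(z)}w(z,b)&=\frac1\xi\,\mathbb E_{\chi,j}\sum_{j'\le r}\mathbf 1[((z,\chi),j,j')\in F]\,\nu_\chi(j')\\&\ge\mu(z)-\frac1\xi\sum_{j'\le r}\mathbb E_\chi\Big|\nu_\chi(j')-\frac1Q\Big|\ \ge\ \mu(z)-\sqrt{Q/s}.\end{aligned}$$
The left side is less than $\mu(z)-\theta$, so $|\mathcal L(z)|<Q/\theta^2$.

For $x\in X$ and $a\in\Lambda$, let $\bar w(x,a)$ be the average of $w(z,\pi_{xz}(a))$ over the neighbors $z$ of $x$. Choose $\tau:[r]\to I(x)$ uniformly, and write $\tau(j)=(z_j,\chi_j)$. The $r$ events
$$\big(\tau(j),\,j,\,\chi_j(\pi_{xz_j}(a))\big)\in F,\qquad j\in[r],$$
are independent, and their probabilities sum to $r\xi\,\bar w(x,a)$. If $E$ contains the triple of our block with slot $(x,\tau)$ and label $a$, then none of these events occurs, by the definition of $F$. So $E$ contains that triple for at most an $e^{-r\xi\bar w(x,a)}$ fraction of the maps $\tau$.

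Call $x$ *good* if some label $a_x$ has $\bar w(x,a_x)<\theta$. If $x$ is not good, at most a fraction $|\Lambda|e^{-r\xi\theta}\le1/2$ of its slots are occupied. Since the block is full, at most a $\theta$ fraction of the vertices $x$ are not good.

Let $p$ be the fraction of edges $xz$ such that $x$ is good and $\pi_{xz}(a_x)\in\mathcal L(z)$. On every other edge with $x$ good, $w(z,\pi_{xz}(a_x))\ge\mu(z)-\theta$. Both endpoints of a uniform edge are uniform, $w\ge0$, and $\mu\le1$. Hence
$$\theta\ \ge\ \mathbb E_{xz}\big[\mathbf 1[x\text{ good}]\,w(z,\pi_{xz}(a_x))\big]\ \ge\ \mathbb E_z\,\mu(z)-(\theta+p)-\theta\ \ge\ 2\theta-p.$$
Thus $p\ge\theta$. Label each good $x$ by $a_x$, and each $z$ with a nonempty list by a uniform element of $\mathcal L(z)$. In expectation this satisfies at least a $\theta^3/Q$ fraction of the edges, contradicting (9). □

**Lemma 8.** *Any set of at least $\eta N$ full blocks includes two that contain conflicting triples of $E$.*

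*Proof.* Choose $i,i'$ from the set and $j,j'\in[r]$, all uniformly and independently. By Lemma 7, block $i$ fails to offer $(i',j,j')$ with probability less than $4\theta/\eta=1/4$. The same bound holds for block $i'$ and $(i,j',j)$. Also $\Pr[i=i']\le1/(\eta N)\le1/16$. Some choice avoids all three events, and it gives a conflict. □

### 4.3 Repeating the gadget

For triples $P,P'$ in different blocks, define $\phi(P,P')$ by the first rule that applies:

- $\phi=1/\alpha^2$ if $P$ and $P'$ conflict;
- $\phi=1/\alpha$ if one of them conflicts with some triple in the block of the other, or if some triple conflicts with both;
- $\phi=1$ otherwise.

Let $U=(I\times W\times\Lambda)^L$ and $k=((1-\xi)Nm)^L$. Then $n$ is polynomial in the size of the game, and $k\le n/2$. The *address* of an item is the sequence $(i_1,w_1,\dots,i_L,w_L)$ of its blocks and slots, with the labels omitted. Put
$$D_\ell=\frac1{N(Nm)^{\ell-1}}.$$

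Items with the same address are at distance $0$. For other pairs, look at the first position where the addresses differ. If it is the block $i_\ell$, the distance is $D_\ell\,\phi(P,P')$, where $P,P'$ are the $\ell$th triples of the two items. If it is the slot $w_\ell$, the distance is $D_{\ell+1}$.

**Lemma 9.** *For all $u,v,y\in U$, we have $d(u,v)\le\alpha\max\{d(u,y),d(y,v)\}$. In particular, $d$ is an $\alpha$-semi-metric.*

*Proof.* Since $Nm\ge\alpha^2$, a distance decided at an earlier position is at least as large as any decided later. Assume that $u$ and $v$ have different addresses, and consider the first position where they differ. If $y$ differs from them earlier, then $d(u,y)\ge d(u,v)$. Otherwise $y$ first differs from at least one of them at this same position.

If the position is a slot, that distance equals $d(u,v)$. If it is the block $i_\ell$, that distance is at least $D_\ell/\alpha^2$, so only the case $d(u,v)=D_\ell$ remains. Let $P_u,P_v,P_y$ be the $\ell$th triples, so that $\phi(P_u,P_v)=1$. If $P_y$ shares a block with one of $P_u,P_v$, it does not conflict with the other. If it lies in a third block, it does not conflict with both. In either case, one of the two distances is at least $D_\ell/\alpha$. □

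**Theorem 10.** *For every fixed $\alpha>1$ and $\varepsilon>0$, it is NP-hard to obtain a $(1/\alpha^2+\varepsilon)$-approximation on $\alpha$-semi-metrics, even when $g\equiv0$ and $k\le n/2$.*

*Proof.* Suppose that the game has value $1$. Let $O$ consist of the $k$ items all of whose triples are true. By Lemma 6, $\phi=1$ on true triples in different blocks. So two items of $O$ whose addresses differ at or before $i_\ell$ are at distance at least $D_\ell$. Counting address prefixes gives $c_t(O)\ge(1-\xi)^\ell/D_\ell$ for $t\le D_\ell$. By (2),
$$h(O)\ge\sum_{\ell=1}^L(D_\ell-D_{\ell+1})\Big(\frac{(1-\xi)^\ell}{D_\ell}-1\Big)\ge L\Big(1-\frac1N\Big)\Big(1-\xi L-\frac1N\Big)\ge(1-\eta)L.$$

Now suppose that the value is at most $2^{-cR}$, and let $S\subseteq U$ be nonempty and of any size. A *level-$\ell$ node* is an address prefix $(i_1,w_1,\dots,i_\ell,w_\ell)$. It is *occupied* if some item of $S$ has that prefix. Let $a_\ell$ be the fraction of the $(Nm)^\ell$ level-$\ell$ nodes that are occupied, so $a_0=1$.

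We connect $S$ from the bottom up. The items under a level-$L$ node can be connected at no cost. Suppose that the items under each level-$\ell$ node are connected. Let $v$ be an occupied node of level $\ell-1$, and let $E$ be the set of $\ell$th triples of the items of $S$ under $v$. Let $e_v$ be the number of blocks that are not full for $E$. We connect the items under $v$ in three steps.

1. Join the occupied children of $v$ that share a block. This costs at most $NmD_{\ell+1}=D_\ell$.
2. Join blocks along a spanning forest of the conflicts within $E$. This costs at most $ND_\ell/\alpha^2$.
3. Join the remaining components, at cost at most $D_\ell$ each. Taking one block from each component gives blocks with no conflict between their triples in $E$. By Lemma 8, there are at most $\eta N+e_v$ components.

Each block that is not full accounts for more than $\theta m/2$ unoccupied children of $v$. The occupied nodes of level $\ell-1$ have $(a_{\ell-1}-a_\ell)(Nm)^\ell$ unoccupied children in total. Therefore
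$$D_\ell\sum_ve_v\le\frac2\theta(a_{\ell-1}-a_\ell).$$
There are at most $(Nm)^{\ell-1}$ nodes $v$, so the whole level costs at most
$$\frac1N+\frac1{\alpha^2}+\eta+\frac2\theta(a_{\ell-1}-a_\ell).$$
The last term telescopes over the levels, and $2/\theta=32/\eta\le\eta L$. Hence $h(S)\le(1/\alpha^2+3\eta)L$.

Choose $\eta$ so small that $(1/\alpha^2+3\eta)/(1-\eta)<1/\alpha^2+\varepsilon$. A $(1/\alpha^2+\varepsilon)$-approximation then distinguishes the two cases. □

## 5 Using the Framework

### 5.1 General semi-metrics

By (1), every $\alpha$-semi-metric is $(\beta,\omega)$-stable with $\beta=\omega=1/K^2=1/(4\alpha^2)$. Theorems 5 and 10 now give our main result.

**Theorem 11.** *Fix $\alpha>1$ and $\varepsilon>0$. On $\alpha$-semi-metrics with $k\le n/2$, a $\frac1{7048\alpha^2}$-approximation to $f$ can be found in deterministic polynomial time, and finding a $(\frac1{\alpha^2}+\varepsilon)$-approximation is NP-hard.*

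Thus, for every $\alpha>2$ and unless P = NP, the tree measure is strictly harder to approximate than the sum and min measures.

If a summary may have *at most* $k$ items, both bounds hold without the assumption $k\le n/2$. For the algorithm, run steps 2 and 3 on the instance with $k$ copies of each item, and discard duplicates from the results; duplicates do not change $h$. For the hardness, the upper bound on $h(S)$ in Theorem 10 applies to sets of every size.

### 5.2 Powers of metrics

Let $d=\rho^q$, where $\rho$ is a metric and $q$ is a positive integer. The case $q=2$ includes cosine dissimilarity, since $1-\langle u,v\rangle=\|u-v\|^2/2$ for unit vectors. By convexity, $d$ is an $\alpha$-semi-metric with $\alpha=2^{q-1}$. For this class the loss is only linear in $\alpha$.

**Theorem 12.** *Fix a positive integer $q$ and $\varepsilon>0$. On $q$th powers of metrics with $k\le n/2$, a $(2^{-q}/3524)$-approximation to $f$ can be found in deterministic polynomial time, and finding a $(2^{-q}+\varepsilon)$-approximation is NP-hard.*

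*Proof.* Here $K=2^q$. Take $\beta=1/(2K)$ and $\omega=(2q)^{-q}/K$. Under the hypothesis of (3),
$$\rho(o,p)<(t/K)^{1/q}\Big(\frac1{2q}+2^{-1/q}\Big)\le(t/K)^{1/q},$$
because $2^{-s}\le1-s/2$ for $s\in[0,1]$. So $d$ is $(\beta,\omega)$-stable, and Theorem 5 applies.

The hardness follows the independent set reduction of Halldórsson et al. (1999). For fixed $\eta>0$, it is NP-hard to distinguish graphs with an independent set of size $k$ from graphs with none larger than $\eta k$ (Arora et al., 1998). Replacing each vertex by two adjacent copies preserves the independence number and ensures $k\le n/2$. Let $g\equiv0$, and let $\rho$ be $1$ on edges and $2$ on other pairs of distinct vertices. In the first case, some summary has $h=(k-1)2^q$. In the second, every summary induces at most $\eta k$ components, so $h\le k-1+\eta k2^q$. The ratio tends to $2^{-q}$ as $\eta\to0$. □

## 6 Conclusions

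For summaries containing at most half of the items, and assuming P ≠ NP, we determined the approximability of submodular coverage plus tree dispersion up to an absolute constant. It is $\Theta(1/\alpha^2)$ on $\alpha$-semi-metrics and $\Theta(2^{-q})$ on $q$th powers of metrics. The two classes differ in how much a very small move can change a distance.

The algorithm is not meant for practical use: its constant is large, and the exponent of its running time grows with $\alpha$. We do not know whether the factor $\Omega(1/\alpha^2)$ can be achieved in time polynomial in both $n$ and $\alpha$, or for summaries of exactly $k>n/2$ items. Our results also leave the exact constant open, including in the metric case.

## References

Sepehr Abbasi Zadeh and Mehrdad Ghadiri. 2015. Max-sum diversification, monotone submodular functions and semi-metric spaces. arXiv:1511.02402.

Sanjeev Arora, Carsten Lund, Rajeev Motwani, Madhu Sudan, and Mario Szegedy. 1998. Proof verification and the hardness of approximation problems. *J. ACM*, 45(3):501–555.

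Aditya Bhaskara, Mehrdad Ghadiri, Vahab Mirrokni, and Ola Svensson. 2016. Linear relaxations for finding diverse elements in metric spaces. In *Proc. NIPS*.

Allan Borodin, Hyun Chul Lee, and Yuli Ye. 2012. Max-sum diversification, monotone submodular functions and dynamic updates. In *Proc. PODS*, pages 155–166.

Barun Chandra and Magnús M. Halldórsson. 2001. Approximation algorithms for dispersion problems. *J. Algorithms*, 38(2):438–465.

Bernard Chazelle, Ronitt Rubinfeld, and Luca Trevisan. 2005. Approximating the minimum spanning tree weight in sublinear time. *SIAM J. Computing*, 34(6):1370–1379.

Anirban Dasgupta, Ravi Kumar, and Sujith Ravi. 2013. Summarization through submodularity and dispersion. In *Proc. ACL*, pages 1014–1022.

Uriel Feige. 1998. A threshold of ln n for approximating set cover. *J. ACM*, 45(4):634–652.

Fedor V. Fomin and Yngve Villanger. 2012. Treewidth computation and extremal combinatorics. *Combinatorica*, 32(3):289–308.

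Magnús M. Halldórsson, Kazuo Iwano, Naoki Katoh, and Takeshi Tokuyama. 1999. Finding subsets maximizing minimum structures. *SIAM J. Discrete Mathematics*, 12(3):342–359.

Michael Jünger and William Pulleyblank. 1995. New primal and dual matching heuristics. *Algorithmica*, 13(4).

Carsten Lund and Mihalis Yannakakis. 1994. On the hardness of approximating minimization problems. *J. ACM*, 41(5):960–981.

Sepideh Mahabadi and Shyam Narayanan. 2023. Improved diversity maximization algorithms for matching and pseudoforest. arXiv:2307.04329.

G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. 1978. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14(1):265–294.

Ran Raz. 1998. A parallel repetition theorem. *SIAM J. Computing*, 27(3):763–803.

Marcin Sydow. 2014. Approximation guarantees for max sum and max min facility dispersion with parameterised triangle inequality and applications in result diversification. *Mathematica Applicanda*, 42(2):241–257.
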